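\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\mA{{\bm A}}\def\mP{{\bm P}}
\def\va{{\bm a}}\def\vb{{\bm b}}\def\vc{{\bm c}}\def\ve{{\bm e}}
\def\vr{{\bm r}}\def\vv{{\bm v}}\def\vx{{\bm x}}\def\vz{{\bm z}}
\def\E{\mathbb E}\def\Pr{\mathbb P}\def\R{\mathbb R}\def\one{\mathbf 1}

\title{Weighted Randomized Kaczmarz without a Convergence Horizon:\\ Exact Tail Conditions and a Sharp Corruption Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized weighted randomized Kaczmarz (GWRK) treats a sparsely corrupted linear system by sampling rows according to a non-increasing function of their residuals. The known guarantee is a one-step bound consisting of a contraction term and an additive horizon term. We prove that the method converges linearly to the exact solution, from every starting point, whenever the horizon term is at most a constant times the squared error. The constant may be arbitrarily large, so individual steps may increase the expected error. For a weight profile $\psi$ scaled by a residual quantile, this leads to exact conditions that hold up to the unique decoding radius. Linear convergence uniformly over the corruptions holds if and only if $\sup_z z^2\psi(z)<\infty$. For generic data, almost sure convergence holds if and only if $\int_1^\infty\psi(z)\,dz/z<\infty$. We also remove the horizon for all four exponential weights proposed for GWRK. Finally, for normalized Gaussian matrices and corruptions independent of the matrix, we show that the Kaczmarz rate is attained for every corruption fraction below $1/(1+4e^{-5/4})\approx0.466$, and that no non-increasing weighting function guarantees it above this value.
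\end{abstract}

\section{Introduction}\label{sec:intro}

The randomized Kaczmarz (RK) method solves a tall linear system by repeatedly projecting onto the hyperplane of a randomly chosen equation. On consistent systems it converges linearly in expectation~\cite{SV}. One wrong measurement destroys this property, since every projection onto the wrong hyperplane moves the iterate a fixed distance from the solution.

We study systems with $\vb=\mA\vx^*+\vc$, where $\mA\in\R^{m\times n}$ and $\vb$ are observed and $\vc$ is a sparse vector with arbitrary nonzero entries. Chen, Cheng, He, Kryshchenko, Chi, Ma and Haddock~\cite{GWRK} proposed to recover $\vx^*$ by sampling rows with probability proportional to a non-increasing function of the absolute residual. Their exponential weights need no information about $\vc$ and converge in experiments. Their main theorem, however, controls a single step and contains an additive horizon term, and they leave a horizon-free guarantee for these weights open. The difficulty is that an everywhere positive weight never excludes a corrupted row.

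We answer the following question: \emph{Which non-increasing weighting functions recover $\vx^*$ exactly, and how much corruption can they tolerate while keeping the speed of RK?} Section~\ref{sec:notation} fixes notation, Section~\ref{sec:contributions} lists the results, and Section~\ref{sec:related} compares them with earlier work.

\subsection{Notation}\label{sec:notation}

Throughout, $n\ge2$ and the rows $\va_i^\top$ of $\mA$ have unit norm. We write $C=\operatorname{supp}(\vc)$ and $c_{\min}=\min_{j\in C}|c_j|$, and call the rows outside $C$ \emph{clean}. The submatrix with rows in $S$ is $\mA_S$. We put
\[
s_{\max}=\|\mA\|,\qquad s_{\min}(\mA_S)=\min_{\|\vz\|=1}\|\mA_S\vz\|,\qquad s_{l,\min}=\min_{|S|=l}s_{\min}(\mA_S).
\]
The matrix is in \emph{general position} if any $n$ of its rows are linearly independent.

The error after $t$ iterations is $\ve^{(t)}=\vx^{(t)}-\vx^*$, and $Y_t=\|\ve^{(t)}\|^2$. When discussing iteration $t$ we abbreviate
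\[
\ve=\ve^{(t-1)},\qquad y=Y_{t-1},\qquad u_i=\langle\va_i,\ve\rangle,\qquad r_i=u_i-c_i .
\]
We write $p_i$ for the conditional probability of sampling row $i$, and $\E_{t-1}$ for expectation given the past. The median $Q_{0.5}$ of $m$ numbers is the $\lceil m/2\rceil$-th smallest. We set $Q=Q_{0.5}(|\vr|)$ and $\sigma_{\rm MAD}=1.4826\,Q_{0.5}(||\vr|-Q|)$.

\subsection{Contributions}\label{sec:contributions}

\begin{enumerate}
\item \textbf{A global bound with no horizon.} Theorem~\ref{thm:main} gives linear convergence as soon as the horizon term is $O(\|\ve\|^2)$. The contraction term need not dominate it, and the constants do not otherwise depend on the corruption magnitudes.

\item \textbf{Necessary and sufficient conditions on the weight.} Corollary~\ref{cor:tail} determines which quantile-scaled weights converge linearly, uniformly in $\vc$, and which converge almost surely. With a suitable quantile, it covers every level of adversarial corruption at which $\vx^*$ is identifiable.

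\item \textbf{Convergence of the exponential weights.} Corollary~\ref{cor:exp} resolves the question left open in~\cite{GWRK} for all four weights considered there. Two of them asymptotically satisfy the RK bound for the clean subsystem. A different scale handles $m-n-1$ generic corruptions.

\item \textbf{A sharp phase transition.} For normalized Gaussian matrices and corruptions independent of $\mA$, Theorem~\ref{thm:phase} shows that
\[
\beta^*=\frac1{1+4e^{-5/4}}\approx0.466
\]
is the exact threshold for the rate $1-\Omega(1/n)$. The upper bound uses an explicit exponential weight. The lower bound applies to every non-increasing weight, even one chosen with knowledge of $\vx^*$.
\end{enumerate}

\subsection{Related Work}\label{sec:related}

\subsubsection{Weighted randomized Kaczmarz methods}

Residual-dependent sampling has been used to accelerate RK on consistent systems~\cite{BW,St21}. For corrupted systems, the result that we improve is the following.

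\begin{theorem}[{\cite[Theorem 3]{GWRK}}]\label{thm:old}
Let $\mA$ have rank $n$ and let $|C|=\beta m$ with $0<\beta<1$. If $f_t$ is nonnegative and non-increasing and $f_t(\|\ve\|)>0$, then Algorithm~\ref{alg:gwrk} satisfies $\E_{t-1}Y_t\le(1-\gamma_t)y+h_t$, where
\[
\gamma_t=\frac{f_t(\|\ve\|)\,s_{\min}^2(\mA_{C^c})}{m f_t(0)},\qquad
h_t=\frac{f_t\big((c_{\min}-\|\ve\|)_+\big)}{(1-\beta)m f_t(\|\ve\|)}\,\|\vc\|^2 .
\]
\end{theorem}

In~\cite{GWRK}, convergence is deduced only for threshold weights, under a condition that makes every step contract. The bound given there for exponential weights covers one step and assumes $\|\ve\|<c_{\min}/2$.

\subsubsection{Quantile randomized Kaczmarz methods}

Quantile RK (QRK), introduced by Haddock, Needell, Rebrova and Swartworth~\cite{HNRS}, corresponds to a threshold weight. Steinerberger~\cite{St23} gave a deterministic convergence condition, which under a random matrix heuristic allows $\beta\approx0.005$, and asked how much random corruption can be absorbed. Subsampled quantiles are studied in~\cite{CCMW,CLNY}. These analyses rest on a contraction at each step.

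The closest predecessor of Theorem~\ref{thm:phase} is the work of Battaglia, Cai, Chen, Ma, Needell and Wu~\cite{BCCMNW}. By computing one-step expectations for QRK with fresh rows in every iteration, they obtain the Kaczmarz rate up to $\beta\approx0.069$ for Massart corruption and $\beta\approx0.32$ for oblivious corruption. For oblivious corruption we reach $0.466$ on a fixed matrix with $O(n)$ rows, and we prove a matching converse.

\subsubsection{Robust regression and relaxation techniques}

Scaling by an order statistic of the residuals, with rank near $(m+n)/2$ for the best breakdown point, is classical~\cite{RL}. Amaldi, Belotti and Hauser~\cite{ABH} study randomized relaxation methods for infeasible inequalities that discourage updates on strongly violated constraints. Stochastic gradient methods with decaying step sizes tolerate Massart corruption up to $1/2$ on streaming data~\cite{JNR}. They do not project onto the sampled hyperplane, so our lower bound does not concern them. Exponential potentials are a standard tool of drift analysis~\cite{Hajek}. Our main proof uses a telescoping sum of them, indexed by the corruption magnitudes.

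\section{A horizon-free analysis for corrupt linear systems}\label{sec:main}

Algorithm~\ref{alg:gwrk} recalls the method. The weights below involve a scale computed from $\vr$. Under our hypotheses this scale vanishes only at $\vx^*$. There we take $f_t=\one_{\{0\}}$, so that the iterate stays at $\vx^*$.

\begin{algorithm}[H]
\caption{Generalized Weighted Randomized Kaczmarz (GWRK)~\cite{GWRK}}\label{alg:gwrk}
\begin{algorithmic}
\For{$t=1,2,\dots$}
\State $\vr=\mA\vx^{(t-1)}-\vb$
\State Draw $i_t$ from the distribution $p_i=f_t(|r_i|)\big/\sum_j f_t(|r_j|)$
\State $\vx^{(t)}=\vx^{(t-1)}-r_{i_t}\va_{i_t}$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mP_i=\bm I-\va_i\va_i^\top$. The update is $\ve^{(t)}=\mP_{i_t}\ve+c_{i_t}\va_{i_t}$, and the two summands are orthogonal. Hence
\begin{equation}\label{eq:step}
Y_t=y-u_{i_t}^2+c_{i_t}^2 .
\end{equation}

\begin{theorem}\label{thm:main}
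Let $0<\gamma<1$ and $M\ge\gamma$, and let $D\ge1$ be an integer. Suppose that in every iteration
\begin{align}
\sum_{i\notin C}p_iu_i^2&\ge\gamma y,\tag{A1}\label{A1}\\
\sum_{j\in C}p_jc_j^2&\le My,\tag{A2}\label{A2}\\
\sum_{j\in S}p_jc_j^2&\le\gamma y/4\quad\text{for all $S\subset C$ with $|S|<D$}.\tag{A3}\label{A3}
\end{align}
Condition~\eqref{A3} is automatic for $D=1$. Then, for all $t\ge0$,
\begin{equation}\label{eq:main}
\E\|\ve^{(t)}\|^2\le K\Big(1-\frac{\gamma}{4K}\Big)^t\|\ve^{(0)}\|^2,
\qquad K=\exp\Big(\frac{18M}{\gamma^2}\Big\lfloor\frac{|C|}{D}\Big\rfloor\Big).
\end{equation}
Moreover, almost surely corrupted rows are sampled only finitely often, and $\limsup_tY_t^{1/t}\le1-\gamma$.
\end{theorem}

\begin{remark}\label{rem:compare}
In the setting of Theorem~\ref{thm:old}, the sum in~\eqref{A1} is at least $\gamma_ty$ and the sum in~\eqref{A2} is at most $h_t$. This follows from $|u_i|\le\|\ve\|$, from $|r_j|\ge(c_{\min}-\|\ve\|)_+$ for $j\in C$, and from the fact that the total weight lies between $(1-\beta)mf_t(\|\ve\|)$ and $mf_t(0)$. If $\gamma_t\ge\gamma$ and $h_t\le My$, then iterating Theorem~\ref{thm:old} gives the factor $(1-\gamma+M)^t$, which decays only for $M<\gamma$. Theorem~\ref{thm:main} gives linear convergence for every finite $M$. Its almost sure rate is the one obtained by deleting the horizon term altogether.
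\end{remark}

\begin{remark}
The constant $K$ can be very large. This is unavoidable in general: Remark~\ref{rem:sharp} exhibits systems on which $\log K$ has the optimal order.
\end{remark}

We first record a bound for runs of clean steps. Stopping the process at a bad event in this way is familiar from~\cite{TV,CCMW}.

\begin{lemma}\label{lem:clean}
Let $\rho>0$ and $y_0\in(0,\infty]$. Suppose that $\sum_{i\notin C}p_i(y-u_i^2)\le\rho y$ whenever $y\le y_0$. Let $E_{s,t}$ be the event that $Y_s\le y_0$ and $i_{s+1},\dots,i_t\notin C$. Then $\E_s[Y_t\one_{E_{s,t}}]\le\rho^{t-s}Y_s$, and $\limsup_tY_t^{1/t}\le\rho$ almost surely on $\bigcap_tE_{s,t}$. Under~\eqref{A1}, this applies with $\rho=1-\gamma$ and $y_0=\infty$.
\end{lemma}

\begin{proof}
Clean steps do not increase the error, so the first claim follows from~\eqref{eq:step} by induction. For $\rho'>\rho$, Markov's inequality shows that the events $E_{s,t}\cap\{Y_t>(\rho')^t\}$ have summable probabilities. The Borel--Cantelli lemma gives the second claim.
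\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N=\lfloor|C|/D\rfloor$. For $1\le k\le N$, let $v_k$ be the $kD$-th largest of the numbers $c_j^2$, $j\in C$. Put $v_0=\infty$ and $v_{N+1}=0$. For each $0\le k\le N$, fewer than $D$ indices satisfy $v_{k+1}<c_j^2<v_k$. Define
\[
\alpha_k=\frac{\gamma v_k}{4M},\qquad V_0(y)=y,\qquad V_k(y)=\alpha_k\big(1-e^{-y/\alpha_k}\big)\quad(1\le k\le N).
\]
Each $V_k$ is increasing and concave, with $0\le V_k(y)\le y$ and $V_k'(y)=e^{-y/\alpha_k}\le1$.

For a clean row, concavity gives $V_k(y-u_i^2)-V_k(y)\le-V_k'(y)u_i^2$. For a corrupted row,
\[
V_k(y-u_j^2+c_j^2)-V_k(y)\le V_k(y+c_j^2)-V_k(y)=V_k'(y)V_k(c_j^2)\le V_k'(y)\min\{\alpha_k,c_j^2\}.
\]
By~\eqref{eq:step} and~\eqref{A1}, therefore,
\begin{equation}\label{eq:driftk}
\E_{t-1}V_k(Y_t)-V_k(y)\le V_k'(y)\Big(-\gamma y+\sum_{j\in C}p_j\min\{\alpha_k,c_j^2\}\Big).
\end{equation}
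We split the sum according to the size of $c_j^2$.
\begin{itemize}[noitemsep]
\item If $c_j^2\ge v_k$, then $\alpha_k\le\gamma c_j^2/(4M)$. These terms contribute at most $\gamma y/4$, by~\eqref{A2}.
\item The terms with $v_{k+1}<c_j^2<v_k$ contribute at most $\gamma y/4$, by~\eqref{A3}.
\item The terms with $c_j^2\le v_{k+1}$ contribute at most $\min\{v_{k+1},My\}$.
\end{itemize}
If $y\ge4v_{k+1}/\gamma$, the third contribution is also at most $\gamma y/4$. Otherwise $k<N$ and $y/\alpha_{k+1}<16M/\gamma^2$, so that $My\le Me^{16M/\gamma^2}yV_{k+1}'(y)$. Set $\Lambda=(4M/\gamma)e^{16M/\gamma^2}$ and $V_{N+1}'=0$. In both cases~\eqref{eq:driftk} yields
\[
\E_{t-1}V_k(Y_t)-V_k(y)\le-\frac{\gamma y}4\big(V_k'(y)-\Lambda V_{k+1}'(y)\big).
\]
Multiply by $\Lambda^k$ and sum over $k$. The right side telescopes, so $V=\sum_{k=0}^N\Lambda^kV_k$ satisfies
\[
\E_{t-1}V(Y_t)\le V(y)-\gamma y/4 .
\]
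With $x=M/\gamma^2\ge1$ we have $1+\Lambda\le(1+4x)e^{16x}\le e^{18x}$. Hence $y\le V(y)\le(1+\Lambda)^Ny\le Ky$. It follows that $\E_{t-1}V(Y_t)\le(1-\gamma/(4K))V(y)$, and iterating proves~\eqref{eq:main}.

Finally, \eqref{A2} gives $\Pr(i_t\in C)\le M\,\E Y_{t-1}/c_{\min}^2$, which is summable by~\eqref{eq:main}. Thus only finitely many steps are corrupted almost surely, and Lemma~\ref{lem:clean} gives the asymptotic rate.
\end{proof}

\subsection{Special Cases}\label{sec:special}

We apply Theorem~\ref{thm:main} first to an arbitrary profile scaled by a quantile, and then to the exponential weights. Table~\ref{tab:tails} summarizes the first application.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Tail of the profile} & \textbf{Example} & \textbf{Behavior}\\
\midrule
$\sup z^2\psi(z)<\infty$ & $e^{-z^2}$, $(1+z^2)^{-1}$ & mean-square linear, uniformly in $\vc$\\[3pt]
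$\sup z^2\psi(z)=\infty$, $\int_1^\infty\psi\,\frac{dz}z<\infty$ & $(1+z)^{-1}$ & almost surely linear, no uniform bound\\[3pt]
$\int_1^\infty\psi\,\frac{dz}z=\infty$ & $1/\log(e+z)$ & generically does not converge\\
\bottomrule
\end{tabular}
\caption{The three regimes of Corollary~\ref{cor:tail}.}\label{tab:tails}
\end{table}

Both applications use a theorem of Aharoni, Duchet and Wajnryb~\cite{ADW}: any sequence obtained by successive orthogonal projections onto members of a finite family of hyperplanes in $\R^n$ is bounded. It implies that there is a number $R=R(\mA,\vc,\ve^{(0)})$ such that
\begin{equation}\label{eq:bounded}
\|\ve^{(t)}\|\le R\quad\text{for all $t$ and all choices of rows.}
\end{equation}
Indeed, each finite composition of the projections has the form $\vx\mapsto\mP\vx+\vz$ with $\|\mP\|\le1$. If the vectors $\vz$ were unbounded, concatenating suitable compositions would produce an unbounded sequence.

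\subsubsection{Quantile-Scaled Weighting Functions}

\begin{corollary}[Exact tail conditions]\label{cor:tail}
Let $\beta m$ and $k$ be integers with $1\le\beta m<k\le(1-\beta)m$. Put $l=k-\beta m$ and suppose that $s_{l,\min}>0$. Let $\psi:[0,\infty)\to[0,1]$ be non-increasing with $\psi(1)>0$. Run GWRK with $f_t(r)=\psi(r/\theta)$, where $\theta$ is the $k$-th smallest entry of $|\vr|$. Consider corruptions with $|C|\le\beta m$, and set $\gamma=\psi(1)s_{l,\min}^2/m$.
\begin{enumerate}[label=(\roman*)]
\item There exist $K<\infty$ and $\rho<1$ with $\E Y_t\le K\rho^tY_0$ for all $\vc$, $\vx^{(0)}$ and $t$ if and only if $L:=\sup_z z^2\psi(z)<\infty$.
\item If $\int_1^\infty\psi(z)\,dz/z<\infty$, then for all $\vc$ and $\vx^{(0)}$, almost surely $\limsup_tY_t^{1/t}\le1-\gamma$.
\item If $\int_1^\infty\psi(z)\,dz/z=\infty$, $\vc\ne\bm0$, and no two rows of $\mA$ are orthogonal, then for Lebesgue-almost every $\vx^{(0)}$, almost surely $\limsup_t\|\ve^{(t)}\|\ge c_{\min}$.
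\end{enumerate}
\end{corollary}

\begin{remark}
For $k=(1-\beta)m$, the hypothesis says that any $(1-2\beta)m$ rows have rank $n$. Every recovery method needs this. If it fails, some $\vz\ne\bm0$ has $\mA\vz$ supported on at most $2\beta m$ rows, and then $\vx^*$ and $\vx^*+\vz$ can produce the same data. For $\mA$ in general position, the single choice $k=\lceil(m+n)/2\rceil$ handles all $|C|\le(m-n)/2$, so it reaches the unique decoding radius without an estimate of $\beta$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
At least $l$ clean rows have $|u_i|\le\theta$, and at least $(1-\beta)m-k+1$ clean rows have $|u_i|\ge\theta$. Summing $u_i^2$ over each of these sets, as in~\cite{HNRS,St23}, gives
\begin{equation}\label{eq:scale}
\mu\|\ve\|\le\theta\le\kappa\|\ve\|,\qquad\mu=\frac{s_{l,\min}}{\sqrt l},\qquad\kappa=\frac{s_{\max}}{\sqrt{(1-\beta)m-k+1}} .
\end{equation}
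The total weight lies in $[k\psi(1),m]$. The $l$ clean rows above have weight at least $\psi(1)$, so~\eqref{A1} holds.

\emph{Part (i).} Suppose that $L<\infty$. We have $c_j^2\le2r_j^2+2u_j^2$ and $r^2f_t(r)\le L\theta^2$. Hence, for every $S\subset C$,
\begin{equation}\label{eq:subset}
\sum_{j\in S}p_jc_j^2\le\frac2{k\psi(1)}\Big(L\kappa^2|S|\,y+\sum_{j\in S}u_j^2\Big).
\end{equation}
Thus~\eqref{A2} holds with $M=2(L\kappa^2\beta m+s_{\max}^2)/(k\psi(1))$. Theorem~\ref{thm:main} with $D=1$ gives a bound independent of $\vc$ and $\vx^{(0)}$.

Conversely, take $Y_0=1$ and corrupt a single row $j$ by $c_j=\mu z-1>0$. By~\eqref{eq:scale}, $|r_j|/\theta\le z$. Hence $\E Y_1\ge p_jc_j^2\ge(\mu z-1)^2\psi(z)/m$, which is unbounded in $z$ if $L=\infty$.

\emph{Part (ii).} By Lemma~\ref{lem:clean}, it suffices to show that only finitely many steps are corrupted. We may assume $\vc\neq\bm0$. If $y\le c_{\min}^2/4$, then $|r_j|\ge c_{\min}/2$ for $j\in C$. The probability of a corrupted step is then at most
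\[
\omega(y)=\frac m{k\psi(1)}\,\psi\Big(\frac{c_{\min}}{2\kappa\sqrt y}\Big).
\]
This function is non-decreasing, and $\int_0^1\omega(y)\,dy/y<\infty$ by hypothesis.

Let $q=\sqrt{1-\gamma}$ and $0<\epsilon\le c_{\min}^2/4$, and start from a squared error at most $\epsilon^2$. By Lemma~\ref{lem:clean} and Markov's inequality, the probability that the next $j$ steps are clean and end with squared error above $\epsilon q^j$ is at most $\epsilon q^j$. The probability of ever making a corrupted step is therefore at most
\[
\sum_{j\ge0}\big(\epsilon q^j+\omega(\epsilon q^j)\big)\le\frac\epsilon{1-q}+\frac1{\log(1/q)}\int_0^{\epsilon/q}\omega(y)\frac{dy}y .
\]
Fix $\epsilon$ so that this is at most $1/2$.

By~\eqref{A1} and $u_i^2\le y$, with probability at least $\gamma/2$ a step is clean and satisfies $Y_t\le(1-\gamma/2)y$. Choose $J$ with $(1-\gamma/2)^JR^2\le\epsilon^2$, where $R$ is as in~\eqref{eq:bounded}. From any reachable point, all later steps are clean with probability at least $\frac12(\gamma/2)^J$. Applying this after each corrupted step shows that the number of corrupted steps has a geometric tail.

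\emph{Part (iii).} Let $\nu=\min_{i,j}|\langle\va_i,\va_j\rangle|\in(0,1)$. If $\vz\perp\va_i$, then
\[
\langle\va_j,\vz\rangle^2=\langle\mP_i\va_j,\vz\rangle^2\le(1-\nu^2)\|\vz\|^2,\qquad\text{so}\qquad\|\mP_j\vz\|\ge\nu\|\vz\| .
\]
Since $n\ge2$, every finite product of the $\mP_i$ is nonzero. The starting points from which $\vx^*$ can be reached in finitely many steps therefore lie in countably many proper affine subspaces. Take $\vx^{(0)}$ outside this null set.

Fix $j\in C$ and suppose that $i_t\notin C$ for all $t\ge s$. Then $\ve^{(t)}\perp\va_{i_t}$ for $t\ge s$, so $\nu^{t-s}\|\ve^{(s)}\|\le\|\ve^{(t)}\|\le\|\ve^{(s)}\|$. By~\eqref{eq:scale}, iteration $t+1$ samples row $j$ with conditional probability at least
\[
\frac1m\,\psi\big(z_0\nu^{-(t-s)}\big),\qquad z_0=\frac{|c_j|+\|\ve^{(s)}\|}{\mu\|\ve^{(s)}\|}.
\]
The sum of these numbers is at least $(m\log(1/\nu))^{-1}\int_{z_0}^\infty\psi(z)\,dz/z=\infty$. By the conditional Borel--Cantelli lemma, almost surely row $j$ is sampled infinitely often whenever its conditional probabilities have infinite sum. The supposition thus has probability zero for every $s$. Each corrupted step leaves $\|\ve^{(t)}\|\ge c_{\min}$ by~\eqref{eq:step}, which finishes the proof. (The last step follows~\cite[Proposition 2.4]{CLNY}, where the probabilities are bounded below.)
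\end{proof}

\subsubsection{Exponential Weighting Functions}

The four exponential weights of~\cite{GWRK} are $f_t(r)=\exp(-r^2/g)$ with $g\in\{Q,Q^2,\sigma_{\rm MAD},\sigma_{\rm MAD}^2\}$. They are cases (a) and (b) below. Case (c) allows almost all rows to be corrupted.

\begin{corollary}[Global convergence of exponential weights]\label{cor:exp}
Let $\mA$ be in general position, and assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item $\sigma=Q$ and $|C|\le\lceil m/2\rceil-n$.
\item $\sigma=\sigma_{\rm MAD}$, $|C|\le\lceil m/2\rceil-n-1$, and $[\mA_S\ \ \vv]$ is invertible whenever $|S|=n+1$ and $\vv\in\{\pm1\}^{n+1}$.
\item $\sigma$ is the $(n+1)$-st smallest entry of $|\vr|$, $|C|\le m-n-1$, and $[\mA_S\ \ \vc_S]$ is invertible whenever $|S|=n+1$ and $S\cap C\ne\emptyset$.
\end{enumerate}
Let $f_t(r)=\exp(-r^2/g)$ with $g=\sigma^2$ or $g=\sigma$. For every $\vx^{(0)}$ there are $K<\infty$ and $\rho<1$ such that $\E Y_t\le K\rho^tY_0$ for all $t$. For $g=\sigma^2$ in cases (a) and (b), $K$ and $\rho$ depend only on $\mA$. For $g=\sigma$, almost surely
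\begin{equation}\label{eq:oracle}
\limsup_{t\to\infty}Y_t^{1/t}\le1-\frac{s_{\min}^2(\mA_{C^c})}{\|\mA_{C^c}\|_F^2}.
\end{equation}
\end{corollary}

\begin{remark}
The invertibility condition in (b) holds for almost every matrix with unit rows. The condition in (c) holds for almost every choice of the nonzero entries of $\vc$, since each determinant is a nonzero linear form in them. The right side of~\eqref{eq:oracle} is the bound of~\cite{SV} for RK run with $C$ known and deleted.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
We first show that $\mu\|\ve\|\le\sigma\le2\|\ve\|$ for some $\mu>0$. Clean rows have $|r_i|\in[0,\|\ve\|]$, which gives the upper bound in (a) and (c). In (b), $Q$ also lies in this interval, so $\sigma_{\rm MAD}\le1.4826\|\ve\|$, as observed in~\cite{GWRK}.

For the lower bound in (a), some $n$ clean rows have $|u_i|\le\sigma$, and they form an invertible matrix. In (b), some set $S$ of $n+1$ clean rows has $||u_i|-Q|\le\sigma$. Taking $\vv$ to be the signs of these $u_i$ gives $\|\mA_S\ve-Q\vv\|\le\sqrt{n+1}\,\sigma$, and invertibility bounds $\|\ve\|$ by a multiple of $\sigma$. In (c), some set $S$ of $n+1$ rows has $\|\mA_S\ve-\vc_S\|\le\sqrt{n+1}\,\sigma$. Either $\vc_S=\bm0$ and $\mA_S$ has rank $n$, or $[\mA_S\ \ \vc_S]$ is invertible, and the same conclusion follows. Only finitely many matrices occur, so $\mu>0$ exists. In (a) and (b) it depends only on $\mA$.

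Every clean row now has weight at least $w_0$. Here $w_0=e^{-1/\mu^2}$ if $g=\sigma^2$, and $w_0=e^{-R/\mu}$ if $g=\sigma$, by~\eqref{eq:bounded}. The total weight lies in $[w_0,m]$, and~\eqref{A1} holds with $\gamma=w_0s_{n,\min}^2/m$.

We next check~\eqref{A2}. If $g=\sigma^2$, then $r^2f_t(r)\le4y$ and $c_j^2\le2r_j^2+2y$, so $M=8m/w_0+2$ works. Now let $g=\sigma$. When $\|\ve\|\ge c_{\min}/2$, the sum in~\eqref{A2} is at most $\|\vc\|_\infty^2\le4\|\vc\|_\infty^2y/c_{\min}^2$. When $\|\ve\|<c_{\min}/2$, we have $|r_j|\ge|c_j|/2$ for $j\in C$. Using $e^{-x}\le x^{-2}$,
\[
f_t(|r_j|)\le\exp\big(-c_j^2/(8\|\ve\|)\big)\le64y/c_j^4 .
\]
The sum is then at most $64my/(w_0c_{\min}^2)$. Thus Theorem~\ref{thm:main} applies in all cases.

For~\eqref{eq:oracle}, fix $y_0>0$. If $y\le y_0$, all clean weights lie in $[e^{-\sqrt{y_0}/\mu},1]$, so $p_i\le e^{\sqrt{y_0}/\mu}/|C^c|$. Lemma~\ref{lem:clean} applies with
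\[
\rho=e^{\sqrt{y_0}/\mu}\big(1-s_{\min}^2(\mA_{C^c})/|C^c|\big).
\]
By Theorem~\ref{thm:main}, the event $\bigcap_tE_{s,t}$ occurs for some $s$ almost surely. Let $y_0\to0$ along a sequence.
\end{proof}

\section{Gaussian Systems: A Phase Transition}\label{sec:phase}

We now take the rows of $\mA$ to be independent and uniform on the unit sphere. On a tall consistent system of this kind, RK reduces the error by a constant factor every $O(n)$ iterations. We determine when GWRK can do the same. The upper bounds use the weight
\begin{equation}\label{eq:weight}
f_t(r)=\exp\Big(-\frac{r^2}{\lambda Q^2}\Big),
\end{equation}
which for $\lambda=1$ is the exponential squared median weight of~\cite{GWRK}.

\begin{theorem}\label{thm:phase}
Let $\beta^*=1/(1+4e^{-5/4})$ and fix $\beta\in(0,1)$. There are $K_0,\delta>0$, depending only on $\beta$, such that for $n\ge K_0$ and $m\ge K_0n$ each of the following holds with probability at least $1-5e^{-n}$ over $\mA$.
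\begin{enumerate}[label=(\roman*)]
\item Let $\beta<\beta^*$, and let $\vc$ be any vector fixed independently of $\mA$ with $|C|\le\beta m$. For a suitable $\lambda=\lambda(\beta)$, the weight~\eqref{eq:weight} gives
\[
\E Y_t\le(1-\delta/n)^tY_0\qquad\text{for all $\vx^{(0)}$ and $t$.}
\]
One may take $\lambda=1$ for all $\beta\le0.36$, and $\lambda=1/50$ for all $\beta\le0.46$.

\item Let $\beta>\beta^*$, and let $c_j=\sqrt{5/(2n)}$ on a fixed set $C$ of $\lfloor\beta m\rfloor$ rows. Let the $f_t$ be any non-increasing weighting functions, possibly depending on $\mA$, $\vx^*$, $\vc$ and the past. For every start with $Y_0\ge1$, with probability at least $0.99$,
\[
Y_t\ge3/4\qquad\text{for all }t\le\min\{n(m/n)^{1/15},\,e^{\delta n}\}.
\]

\item Let $\beta<1/2$ and $\lambda=1$. Simultaneously for all $\vc$ with $|C|\le\beta m$, all $\vx^{(0)}$ and all $t$, the weight~\eqref{eq:weight} gives $\E Y_t\le e^{K_0n}(1-e^{-K_0n})^tY_0$.
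\end{enumerate}
\end{theorem}

\begin{remark}
Above $\beta^*$, part (ii) rules out an $O(n)$ iteration count as $n$ and $m/n$ grow, and it forces any count independent of $m$ to be exponential in $n$. The experiments in~\cite{GWRK} use Gaussian corruption values with $n=50$ and show a transition at $1/2$. Theorem~\ref{thm:phase} shows that convergence does persist for all $\beta<1/2$, while for the worst corruption values the Kaczmarz rate is lost earlier.
\end{remark}

\begin{remark}\label{rem:sharp}
Take $\beta\in(\beta^*,1/2)$, $m\ge ne^{15\delta n}$, $Y_0=1$ and the corruption in (ii). The proof of (iii) verifies~\eqref{A1}--\eqref{A3} with $\gamma=\Theta(1/n)$ and $\log K=O(n)$. On the other hand, if the bound in~\eqref{eq:main} holds with some constant $K$, then (ii) at $T=\lfloor e^{\delta n}\rfloor$ gives $0.74\le Ke^{-\gamma T/(4K)}\le4K^2/(\gamma T)$. Hence $\log K=\Omega(n)$ is necessary.
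\end{remark}

\subsection{Setup}

For $\ve\ne\bm0$ define
\[
\xi_i=\frac{\sqrt n\,u_i}{\|\ve\|},\qquad d_i=\frac{\sqrt n\,c_i}{\|\ve\|},\qquad\zeta_i=\xi_i-d_i,\qquad X_i=d_i^2-\xi_i^2=\zeta_i^2-2\zeta_i\xi_i .
\]
Thus $\zeta_i$ is the normalized residual, and~\eqref{eq:step} becomes
\begin{equation}\label{eq:stepn}
Y_t=y\,(1+X_{i_t}/n).
\end{equation}
For fixed $\ve$, each $\xi_i$ is distributed as a variable $\xi$ with $\E\xi^2=1$ and density $\varphi_n(x)\propto(1-x^2/n)_+^{(n-3)/2}$. Let $Z$ be standard normal, with density $\varphi$. From the formula, $\varphi_n(x)=O(e^{-x^2/4})$ uniformly in $n\ge6$, and $\varphi_n\to\varphi$ and $\varphi_n'\to\varphi'$ locally uniformly. We write $\|g\|_V$ for $\sup|g|$ plus the total variation of $g$. Implied constants in this section depend at most on $\beta$.

\begin{lemma}\label{lem:uniform}
Fix $\vc$ and let $m\ge n\ge6$. Put $\Delta_0=K_1\sqrt{n/m}$, where $K_1$ is a sufficiently large absolute constant. With probability at least $1-5e^{-n}$, the following hold for all $\ve\ne\bm0$, all $G\in\{C,C^c,[m]\}$, all $g_1,g_2$ of bounded variation and all $B\ge1$:
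\begin{gather}
\Big|\frac1m\sum_{i\in G}\Big(g_1(\xi_i)g_2(\zeta_i)-\E\,g_1(\xi)g_2(\xi-d_i)\Big)\Big|\le\Delta_0\|g_1\|_V\|g_2\|_V,\label{eq:ulln}\\
\frac1m\sum_i\xi_i^2\le1+\Delta_0,\qquad\frac1m\sum_i\xi_i^2\one\{|\xi_i|>B\}=O\big(B^2(\Delta_0+e^{-B^2/4})\big).\label{eq:tail}
\end{gather}
\end{lemma}

\begin{proof}
First let $g_1,g_2$ be indicators of intervals. The sum then counts the independent points $(\va_i,c_i)\in\R^{n+1}$ in an intersection of at most four halfspaces. These sets have VC dimension $O(n)$. For at most $m$ independent points and a class of VC dimension $v$, the expected supremum of the deviations of the counts is $O(\sqrt{vm})$; see~\cite[Section 8.3]{Ver}, where the symmetrization and chaining proof does not use identical distributions. By the bounded differences inequality, the supremum exceeds its mean by $\sqrt{nm}$ with probability at most $e^{-n}$. This proves~\eqref{eq:ulln} for indicators. The general case follows because $g$ is an integral of indicators of intervals against a signed measure of mass at most $\|g\|_V$.

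The rows of $\sqrt n\mA$ are independent, centered, isotropic and uniformly sub-Gaussian. Hence $\sqrt n\,s_{\max}\le\sqrt m+O(\sqrt n)$ with probability at least $1-2e^{-n}$~\cite[Theorem 4.6.1]{Ver}. This gives the first bound in~\eqref{eq:tail}. For the second, subtract from it the estimate~\eqref{eq:ulln} with $g_1(x)=x^2\one\{|x|\le B\}$ and $g_2=1$.
\end{proof}

We work on the event of Lemma~\ref{lem:uniform} from now on.

\subsection{Convergence below the Threshold}

For $\beta<1/2$, choose $q_0>0$ with $\Pr(|Z|\le q_0)=(\frac12-\beta)/4$. If $K_0$ is large, \eqref{eq:ulln} gives
\begin{equation}\label{eq:smallball}
\#\{i:|\xi_i|\le q_0\}\le(\tfrac12-\beta)m/2\qquad\text{for all }\ve\ne\bm0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(i)]
Choose $q_1$ with $(1-\beta)\Pr(|Z|\le q_1)>1/2$. By~\eqref{eq:ulln}, for large $K_0$ more than $m/2$ clean rows have $|\zeta_i|\le q_1$. By~\eqref{eq:smallball}, fewer than $m/2$ rows have $|\zeta_i|\le q_0$. Thus $q=\sqrt n\,Q/\|\ve\|$ lies in $[q_0,q_1]$. Row $i$ has weight $w(\zeta_i)$, where
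\[
w(\zeta)=e^{-\zeta^2/(2h)},\qquad h=\lambda q^2/2\in[\lambda q_0^2/2,\ \lambda q_1^2/2].
\]

The measure $w(x-d)\varphi(x)\,dx$ has mass $\sqrt{h/(1+h)}\,e^{-z/2}$, where $z=d^2/(1+h)$. After normalization it is Gaussian with mean $d/(1+h)$ and variance $h/(1+h)$. Therefore
\begin{equation}\label{eq:gauss}
\E\big[w(Z-d)(d^2-Z^2)\big]=\Big(\frac h{1+h}\Big)^{3/2}e^{-z/2}\big((2+h)z-1\big).
\end{equation}
The factor $e^{-z/2}((2+h)z-1)$ equals $-1$ at $z=0$. Its maximum, attained at $z=2+1/(2+h)$, is
\[
\Gamma(h)=2(2+h)\exp\Big(-1-\frac1{2(2+h)}\Big).
\]
The function $\Gamma$ is continuous and increasing, with $\Gamma(0)=4e^{-5/4}$. Since $\beta<\beta^*$, we can fix $\lambda>0$ with $\beta\,\Gamma(\lambda q_1^2/2)<1-\beta$. The average of~\eqref{eq:gauss} over $d=d_1,\dots,d_m$ is then at most $-2\delta$, for some $\delta=\delta(\beta)>0$.

We compare this average with
\[
\frac1m\sum_iw(\zeta_i)X_i=\frac1m\sum_i\big(\zeta_i^2w(\zeta_i)-2\xi_i\,\zeta_iw(\zeta_i)\big).
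\]
The functions $\zeta^2w(\zeta)$ and $\zeta w(\zeta)$ have $\|\cdot\|_V=O(1)$, uniformly over the range of $h$. Clipping the factor $\xi_i$ to $[-B,B]$ changes the empirical average and its population counterpart by $O(1/B)$, by the second moment bounds. After clipping, \eqref{eq:ulln} bounds their difference by $O(B\Delta_0)$. Replacing $\xi$ by $Z$ costs $O(\int(1+|x|)|\varphi_n-\varphi|\,dx)=o(1)$, uniformly in the $d_i$.

Choosing first $B$ and then $K_0$ large, we obtain $\sum_iw(\zeta_i)X_i\le-\delta m$ for all $\ve\ne\bm0$. The total weight is at most $m$, so~\eqref{eq:stepn} gives $\E_{t-1}Y_t\le(1-\delta/n)y$.

For $\beta\le0.36$ and $\lambda=1$, take $q_1=1.25$. Then $\Pr(|Z|\le q_1)>0.788$ and $\Gamma(0.78125)<1.71$. For $\beta\le0.46$ and $\lambda=1/50$, take $q_1=1.8$. Then $\Pr(|Z|\le q_1)>0.928$ and $\Gamma(0.0324)<1.17$. In each case both requirements on $q_1$ and $\lambda$ are met.
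\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:phase}(iii)]
We use only~\eqref{eq:tail} and~\eqref{eq:smallball}, which follow from Lemma~\ref{lem:uniform} with $\vc=\bm0$. Apply the estimates in the proof of Corollary~\ref{cor:tail} with $\psi(z)=e^{-z^2}$, $k=\lceil m/2\rceil$ and $l=k-\lfloor\beta m\rfloor\ge(\frac12-\beta)m$.

By~\eqref{eq:smallball}, $s_{l,\min}^2\ge q_0^2(\frac12-\beta)m/(2n)$, so~\eqref{A1} holds with $\gamma=\Theta(1/n)$. By~\eqref{eq:tail}, $\kappa^2=O(1/n)$. Thus~\eqref{eq:subset} reads
\[
\sum_{j\in S}p_jc_j^2\le O\Big(\frac yn\Big)\Big(\frac{|S|}m+\frac1m\sum_{j\in S}\xi_j^2\Big).
\]
This gives~\eqref{A2} with $M=O(1/n)$. If $|S|<\epsilon m$, the last factor is $O(B^2(\epsilon+\Delta_0+e^{-B^2/4}))$ by~\eqref{eq:tail}. Choosing $B$ large, and then $\epsilon$ small and $K_0$ large, gives~\eqref{A3} with $D=\lceil\epsilon m\rceil$. Hence $|C|/D=O(1)$, and Theorem~\ref{thm:main} applies with $\log K=O(n)$.
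\end{proof}

\subsection{A Barrier above the Threshold}

Sampling with a non-increasing weight is a mixture of threshold rules. The next lemma shows that one corruption magnitude makes the error grow on average under all thresholds at once. Define
\[
J_n(\theta,d)=\beta\,\E\big[(d^2-\xi^2)\one\{|\xi-d|\le\theta\}\big]-(1-\beta)\,\E\big[\xi^2\one\{|\xi|\le\theta\}\big].
\]

\begin{lemma}\label{lem:barrier}
Let $\beta>\beta^*$ and $d_*=\sqrt{5/2}$. There are $\delta_1>0$ and a neighborhood $U$ of $d_*$ such that $J_n(\theta,d)\ge\delta_1\min\{\theta,1\}^3$ for all large $n$, all $d\in U$ and all $\theta>0$.
\end{lemma}

\begin{proof}
Differentiation gives $\partial_\theta J_n=\theta^2H_n$, where
\[
H_n(\theta,d)=\beta\Big(2d\,\frac{\varphi_n(d-\theta)-\varphi_n(d+\theta)}\theta-\varphi_n(d-\theta)-\varphi_n(d+\theta)\Big)-2(1-\beta)\varphi_n(\theta).
\]
Let $J$ and $H$ be the same expressions with $Z$ in place of $\xi$. Consider
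\[
F(\theta)=\E\big[(d_*^2-Z^2)\one\{|Z-d_*|\le\theta\}\big]-4e^{-5/4}\,\E\big[Z^2\one\{|Z|\le\theta\}\big].
\]
With $x=d_*\theta$, the same differentiation gives
\[
F'(\theta)=2e^{-5/4}\theta^2\varphi(\theta)\Big(\frac{5\sinh x}x-\cosh x-4\Big)=2e^{-5/4}\theta^2\varphi(\theta)\sum_{j\ge1}\frac{4-2j}{(2j+1)!}x^{2j}.
\]
The series divided by $x^2$ decreases from $1/3$ to $-\infty$. So $F$ first increases and then decreases. Since $F(0)=0$ and $F(\infty)=\frac32-4e^{-5/4}>0$, we have $F\ge0$. Consequently
\[
J(\theta,d_*)\ge\big(4e^{-5/4}\beta-(1-\beta)\big)\,\E\big[Z^2\one\{|Z|\le\theta\}\big]\ge2\delta_1\min\{\theta,1\}^3
\]
for some $\delta_1>0$.

Now let $n\to\infty$ and $d\to d_*$. Local uniform convergence of $\varphi_n$ and $\varphi_n'$ gives $H_n(\cdot,d)\to H(\cdot,d_*)$ uniformly on $(0,1]$. Hence $|J_n(\theta,d)-J(\theta,d_*)|\le o(1)\,\theta^3$ there. For $\theta\ge1$, write
\[
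J_n(\theta,d)=-\int_{-\theta}^\theta\big(\beta(2d\zeta+\zeta^2)\varphi_n(d+\zeta)+(1-\beta)\zeta^2\varphi_n(\zeta)\big)\,d\zeta .
\]
The integrand converges in $L^1(\R)$ by dominated convergence, so the difference is $o(1)$ uniformly in $\theta$.
\end{proof}

Two kinds of steps need separate treatment on a finite matrix: those with a very small threshold, and those that use a row strongly aligned with the error. We bound their total effect in expectation and apply an exponential potential to the remaining steps.

\begin{proof}[Proof of Theorem~\ref{thm:phase}(ii)]
Here $d_i=d:=\sqrt{5/(2y)}$ for $i\in C$. Fix $\epsilon\in(0,1/4]$ such that $|y-1|\le\epsilon$ implies $d\in U$. Let $\tau$ be the first time with $Y_t<1-\epsilon$. In every iteration $t\le\tau$ we have $d<2$. Put
\[
\Delta=\max\{\Delta_0,e^{-\epsilon n/8}\},\qquad B=2\sqrt{\log(1/\Delta)},\qquad\theta_0=\Delta^{1/7}.
\]
Then $B^2\le\epsilon n/2$. By increasing $K_0$ we may make $\Delta$ as small as needed, and in particular $B\ge3$.

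Since $f_t$ is non-increasing, iteration $t$ can be realized by first drawing a threshold $\theta\ge0$ and then drawing $i_t$ uniformly from the nonempty set $I_\theta=\{i:|\zeta_i|\le\theta\}$. All estimates below are conditional on the past and on $\theta$, and concern $t\le\tau$. Call the step \emph{exceptional} if $\theta<\theta_0$ or $|\xi_{i_t}|>B$, and \emph{regular} otherwise. Let $\ell_t=(-X_{i_t})_+$ on exceptional steps and $\ell_t=0$ on regular ones. Note that $\ell_t\le\xi_{i_t}^2\le n$.

\emph{Exceptional steps.} If $\theta<\theta_0$, then $|X_i|\le|\zeta_i|(2d_i+|\zeta_i|)\le5\theta_0$ on $I_\theta$. If $\theta\ge\theta_0$, an exceptional step is possible only when $\theta\ge B-2\ge1$. In that case $|I_\theta|=\Omega(m)$, by~\eqref{eq:ulln} for the clean rows. Then~\eqref{eq:tail} bounds the mean of $\ell_t$ by $O(B^2\Delta)\le\theta_0$. In all cases,
\begin{equation}\label{eq:exc}
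\E_{t-1}\ell_t\le5\theta_0 .
\end{equation}

\emph{Regular steps.} Suppose that $|y-1|\le\epsilon$ and $\theta\ge\theta_0$. Write $\bar\theta=\min\{\theta,1\}$, and for a function $g$ put
\[
\mathcal E[g(X)]=\beta\,\E\big[g(d^2-\xi^2)\one\{|\xi-d|\le\theta\}\big]+(1-\beta)\,\E\big[g(-\xi^2)\one\{|\xi|\le\theta\}\big].
\]
Lemma~\ref{lem:barrier} says that $\mathcal E[X]\ge\delta_1\bar\theta^3$. We also have $\mathcal E[X^2e^{|X|/8}]=O(\bar\theta^3)$. For $\theta\le1$ this follows from $|X|\le5\theta$ and the bounded density. For $\theta\ge1$ it follows from $|X|\le4+\xi^2$ and $\varphi_n=O(e^{-x^2/4})$. Since $e^{-x}-1\le-x+x^2e^{|x|}$, there are $\eta\in(0,1/16]$ and $\delta_2>0$, depending only on $\beta$, with
\[
\mathcal E[e^{-\eta yX}-1]\le-\delta_2\bar\theta^3 .
\]
Restricting to $|\xi|\le B$ only lowers the left side, because $X<0$ when $|\xi|>B$.

Apply~\eqref{eq:ulln} on $C$ and on $C^c$, with $g_1(x)=(e^{\eta y(x^2-d_i^2)}-1)\one\{|x|\le B\}$ and $g_2=\one_{[-\theta,\theta]}$. The value $d_i$ is constant on each of these sets, and $\|g_1\|_V=O(e^{B^2/8})=O(\Delta^{-1/2})$. The rounding of $\beta m$ is absorbed in the error, as $1/m\le\Delta$. For small $\Delta$ we obtain
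\begin{equation}\label{eq:reg}
\frac1m\sum_{i\in I_\theta,\ |\xi_i|\le B}\big(e^{-\eta yX_i}-1\big)\le-\delta_2\Delta^{3/7}+O(\Delta^{1/2})\le0 .
\end{equation}

\emph{The potential.} Let $S_t=\ell_1+\dots+\ell_t$ and $\Phi_t=\exp(-\eta(nY_t+2S_t))$. By~\eqref{eq:stepn},
\[
\Phi_t/\Phi_{t-1}=\exp\big(-\eta(yX_{i_t}+2\ell_t)\big).
\]
If $|y-1|\le\epsilon$, this ratio is at most $1$ on exceptional steps. Together with~\eqref{eq:reg}, this gives $\E_{t-1}\Phi_t\le\Phi_{t-1}$.

If $y>1+\epsilon$, a regular step has $nY_t\ge(1+\epsilon)(n-B^2)\ge n$, and an exceptional step has $nY_t\ge y(n-\ell_t)\ge n-\ell_t$. Either way, $\Phi_t\le e^{-\eta n}$.

Thus $\E_{t-1}\Phi_t\le\Phi_{t-1}+e^{-\eta n}$ for $t\le\tau$. Since $\Phi_0\le e^{-\eta n}$, we get $\E\Phi_{T\wedge\tau}\le(T+1)e^{-\eta n}$ for every integer $T$. On the event that $\tau\le T$ and $S_\tau\le\epsilon n/4$, we have $\Phi_\tau\ge e^{-\eta n(1-\epsilon/2)}$. Moreover, $\E S_{T\wedge\tau}\le5T\theta_0$ by~\eqref{eq:exc}. Two applications of Markov's inequality give
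\[
\Pr(\tau\le T)\le(T+1)e^{-\eta\epsilon n/2}+\frac{20T\theta_0}{\epsilon n}.
\]
Take $0<\delta<\min\{\eta\epsilon/2,\epsilon/56\}$ and $T\le\min\{n(m/n)^{1/15},e^{\delta n}\}$. Then
\[
T\theta_0/n\le K_1^{1/7}(m/n)^{-1/210}+e^{(\delta-\epsilon/56)n}.
\]
Hence $\Pr(\tau\le T)\le0.01$ for large $K_0$. Since $1-\epsilon\ge3/4$, this proves (ii).
\end{proof}

\section{Conclusions and Discussion}

GWRK can converge linearly even when single steps increase the expected error. For quantile-scaled weights, the tail of the profile decides whether a horizon is present, and the corruption fraction is limited only by identifiability. Speed is more demanding. On Gaussian systems with oblivious corruption, non-increasing weights can guarantee the Kaczmarz rate below $\beta^*\approx0.466$ and cannot above it. Between $\beta^*$ and $1/2$, the best iteration count that is independent of $m$ is $e^{\Theta(n)}$.

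\subsection{Future Work}

We have not optimized the exponent $1/15$ in Theorem~\ref{thm:phase}(ii), and we do not know whether an exponential lower bound holds for all non-increasing weights when $m=O(n)$. The case $\beta=\beta^*$ is also open. The inverse weights of~\cite{GWRK} vanish at zero and are not non-increasing, so our classification does not cover them. It would also be useful to extend Theorem~\ref{thm:main} to systems with dense noise, where~\eqref{A2} fails near $\vx^*$.

\end{document}
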